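# On the Cost of Repeating Robust Tests for Weak Signals: $f$-Divergence Balls Versus Density Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust test between two $f$-divergence balls can be assembled from tests on blocks of $m$ observations, each of which reports one of $D$ symbols. This paper determines the resulting loss relative to the optimal sample size $n$ for every pair of sufficiently close nominal distributions. It is assumed that $f$ is finite at zero and has positive curvature at one, that the radius is a fixed fraction $\theta<1$ of the radius at which the balls meet, and that the observations are independent but not necessarily identically distributed. The loss is $e^w$, where $w$ is the smallest width of $D-1$ likelihood ratio windows on which the two balls cannot be made to agree. This formula holds up to an arbitrarily small change of $\theta$, a constant factor and, for growing $m$, a logarithmic factor. If $(D-1)/\theta$ is not an integer, the worst nominals need $n(n/m)^{1/\lfloor (D-1)/\theta\rfloor}$ observations, up to the same factors, whereas density bands that are equivalent to the balls for a single sample lose only a logarithm.

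## 1. Introduction

For the classic outlier models of robust detection, solving a small problem is enough to solve a large one. The least favorable distributions for one observation remain least favorable for any number of observations [1]. The same is true of density bands [2, 3].

Balls in an $f$-divergence generally lack this property. Their single sample minimax tests are known in several cases [4, 5], as are their error exponents [6]. Fauß, Zoubir and Poor [7] showed that the single sample least favorable distributions of two balls are also least favorable for two density bands. Their result extends the single sample solution to repeated observations, but the guarantee then refers to the bands. It leaves open how much small sample solutions can achieve on the balls themselves.

This question is formalized here as follows. The data are split into blocks of length $m$, each block is reduced to one of $D$ symbols, and the symbols are combined optimally. For $m=1$ and $D=2$, this is the best possible use of the decisions of single sample tests. As $m$ grows, it approaches the fixed sample size problem.

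The same model describes a parallel sensor network. Veeravalli, Başar and Poor [8] solved its minimax problem when least favorable distributions exist, and Gül [9] studied designs without this assumption. The closest quantitative results are those of Pensia, Jog and Loh [10]; see also [11, 12]. They show that, for simple hypotheses and total variation neighborhoods, one-bit messages increase the sample size from $n$ to at most order $n\log n$. Their robust result relies on least favorable distributions.

The results below concern weak signals, generators $f$ that are finite at zero and have positive curvature at one, and radii that are a fixed fraction $\theta<1$ of the critical radius. In this regime, the required number of observations is characterized for each pair of nominals, each $D$ and each block length up to order $n$, with the precision stated in the abstract. The loss is bounded for a Gaussian shift. For a shift in triangular noise, single sample decisions need $n^{1+\theta+o(1)}$ observations, and it takes blocks of length $n^{\theta+o(1)}$ to remove the polynomial loss. Over all nominals, the exponent of the loss is a step function of the radius with infinitely many jumps. The same method gives the order of the advantage of the unrestricted fixed sample size minimax test over guessing.

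Sections 2 and 3 define the testing problem and the uncertainty sets. Section 4 contains the theorems and their proofs. Section 5 compares balls with bands, and Section 6 closes with two examples.

## 2. Minimax Detection with Repeated Tests

All distributions on the sample space $\mathcal X$ have densities with respect to a $\sigma$-finite measure $\mu$, which is omitted from integrals. Under $\mathcal H_i$, $i\in\{0,1\}$, the observations are independent, and each has some distribution in an uncertainty set $\mathcal P_i$. These distributions may differ between observations.

The *risk* of a randomized test is the sum of its two worst-case error probabilities. The minimax risk for $m$ observations is $R_m$, and the optimal sample size is
$$n=\min\{m:R_m\le 1/4\}.$$

**Definition 1.** A *repeated test* splits $mN$ observations into $N$ blocks of length $m$. Block $j$ is mapped to a symbol in $\{1,\dots,D\}$ by a Markov kernel $W_j$, independently of the other blocks. The decision is based on the $N$ symbols. The smallest $mN$ for which a repeated test has risk at most $1/4$ is denoted by $n_{m,D}$.

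Clearly $n_{m,D}\ge n$. Distributions are compared via Le Cam's divergence
$$\Delta(H_0,H_1)=\frac12\int\frac{(h_1-h_0)^2}{h_0+h_1}
=\max_{|z|\le1}\Big\{E_1z-E_0z-\tfrac12\big(E_0z^2+E_1z^2\big)\Big\},\tag{1}$$
where $E_i$ is the expectation under $H_i$. By the Cauchy–Schwarz inequality, every statistic $z$ satisfies
$$(E_1z-E_0z)^2\le2\Delta(H_0,H_1)\,(E_0z^2+E_1z^2).\tag{2}$$

The divergence $\Delta$ is jointly convex, and $\sqrt\Delta$ bounds the total variation distance. Moreover, $\mathrm{Hel}\le\Delta\le2\,\mathrm{Hel}$, where $\mathrm{Hel}=1-\int\sqrt{h_0h_1}$. Hence $\Delta$ is subadditive over products up to a factor of two.

Fan's minimax theorem [13] is used in the following form. Let a real function be concave and upper semicontinuous in a variable from a compact convex set, and convex in a variable from a convex set. Then the maximum over the first variable and the infimum over the second commute.

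Let $\mathcal G_i$ be the convex hull of the $m$-fold products of members of $\mathcal P_i$, and put
$$\Delta_{m,D}=\sup_W\ \inf_{G_0\in\mathcal G_0,\,G_1\in\mathcal G_1}\Delta(WG_0,WG_1),$$
where $WG$ is the distribution of the symbol. The next lemma is a version of the Le Cam–Birgé bound for convex hypotheses [14].

**Lemma 1.** *For arbitrary uncertainty sets, $\ m/(4\Delta_{m,D})\le n_{m,D}\le10m/\Delta_{m,D}$.*

*Proof.* Allowing block distributions in $\mathcal G_i$ does not change the risk. Choose a nearly minimizing pair for each $W_j$. Since $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$, the risk is at least $\frac12(1-\Delta_{m,D})^{2N}$. This gives the lower bound.

For the upper bound, fix $W$ and let $d$ be the corresponding infimum. By (1) and the minimax theorem, there is $z\in[-1,1]^D$ such that
$$\alpha_0=\sup_{\mathcal G_0}E(z+z^2/2),\qquad \alpha_1=\inf_{\mathcal G_1}E(z-z^2/2)$$
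satisfy $\alpha_1-\alpha_0=d$. From $e^y\le1+y+y^2$ for $|y|\le1$ it follows that $E_0e^{z/2}\le e^{\alpha_0/2}$ and $E_1e^{-z/2}\le e^{-\alpha_1/2}$. Comparing the sum of the $N$ values of $z$ with $N(\alpha_0+\alpha_1)/2$ therefore has risk at most $2e^{-Nd/4}$. ∎

The first argument also shows that
$$n\ge\frac1{4\Delta(H_0,H_1)}\qquad\text{for all }H_0\in\mathcal P_0,\ H_1\in\mathcal P_1.\tag{3}$$

## 3. Uncertainty Sets

The uncertainty sets are the balls
$$\mathcal P_i=\{H:D_{f_i}(H\Vert P_i)\le\varepsilon\},\qquad D_f(H\Vert P)=\int p\,f(h/p),$$
with the convention $0\,f(h/0)=h\lim_{x\to\infty}f(x)/x$. Radii in any fixed ratio are covered by rescaling $f_1$.

**Assumption.** Each $f_i\colon[0,\infty)\to\mathbb R$ is continuous and convex, with $f_i(1)=0$ and $0<f_i''(1)<\infty$.

This includes the Kullback–Leibler, squared Hellinger, $\chi^2$ and Jensen–Shannon divergences. It excludes total variation and the reversed Kullback–Leibler divergence. Subtracting a tangent does not change the balls, so $f_i'(1)=0$ is assumed. Convexity then gives constants $c,C>0$ with
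$$f_i(x)\ge c(\sqrt x-1)^2\quad(x\ge0),\qquad f_i(x)\le C(1-x)^2\quad(0\le x\le1).\tag{4}$$

The *critical radius* is $\varepsilon^*=\inf_H\max_iD_{f_i}(H\Vert P_i)$. The nominals are described by
$$\bar p=\frac{p_0+p_1}2,\qquad v=\frac{p_1-p_0}{p_1+p_0},\qquad \pi(S)=\int_Sv^2\bar p,\qquad \eta=\pi(\mathcal X)=\Delta(P_0,P_1).$$
Here $0/0=0$. The function $v$ is an increasing transformation of the nominal likelihood ratio.

**Definition 2.** The *agreement cost* of a measurable set $S$ is
$$\Gamma(S)=\inf_{g\ge0}\ \max_{i}\ J_i(g,S),\qquad J_i(g,S)=\int_Sp_if_i(g/p_i).$$

Thus $\Gamma(S)$ is the divergence budget needed to make both nominals equal on $S$, without regard to normalization.

**Definition 3.** Let $\sigma=\sqrt{m\eta}\le1$. A *window* of width $w$ is a set $\{x:\operatorname{arsinh}(v(x)/\sigma)\in I\}$, where $I$ is a closed interval of length $w$. For $0<\theta<1$, let $w(\theta)$ be the infimum of all $w$ such that some union $S$ of at most $D-1$ windows of width at most $w$ has $\Gamma(S)\ge\theta\,\Gamma(\mathcal X)$.

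The quantity $w(\theta)$ involves only the distribution of a single observation. The block length enters through $\sigma$. A window of width $\log(6/\sigma^2)$ covers $\mathcal X$, so $e^{w(\theta)}\le6/\sigma^2$.

## 4. Main Result

**Theorem 1.** *Fix $f_0,f_1$ satisfying the Assumption, $D\ge2$, and $0<\theta_-<\theta<\theta_+<1$. There are $C,\eta_0>0$ such that the following holds for all nominals with $0<\eta\le\eta_0$, the radius $\varepsilon=\theta\varepsilon^*$, and all $1\le m\le1/\eta$. The optimal sample size satisfies $1/(4\eta)\le n\le C/\eta$, and*
$$\frac{e^{w(\theta_-)}}{C\min\{m,\,1+w(\theta_-)\}}\ \le\ \frac{n_{m,D}}n\ \le\ C\,e^{w(\theta_+)}.$$

Informally, $D$ symbols let a test monitor $D-1$ windows. These must be wide enough that the uncertainty cannot erase the signal on all of them, and the price is exponential in their width.

**Corollary.** *In the same setting, suppose that $(D-1)/\theta$ is not an integer, and let $k=\lfloor(D-1)/\theta\rfloor$. Then*
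$$n_{m,D}\le C\,n\,(n/m)^{1/k}.$$
*For every $\eta\le\eta_0$ and $m\le1/\eta$, there are nominals on at most $k+2$ points with*
$$n_{m,D}\ge\frac{n\,(n/m)^{1/k}}{C\min\{m,\,\log(2+n/m)\}}.$$
*The constants depend only on $f_0,f_1,D,\theta$.*

The second theorem concerns unrestricted tests. Let
$$s(\theta)=\inf\big\{s:\Gamma(\{|v|\le s\})\ge\theta\,\Gamma(\mathcal X)\big\}.$$

**Theorem 2.** *Under the conditions of Theorem 1,*
$$\frac1C\min\Big\{\frac{m\eta}{s(\theta_+)},\sqrt{m\eta}\Big\}\le1-R_m\le C\min\Big\{\frac{m\eta}{s(\theta_-)},\sqrt{m\eta}\Big\}.$$

In the proofs, $\eta$ is sufficiently small. The constants $c,C>0$ may change between occurrences and depend only on $f_0,f_1,D,\theta,\theta_\pm$. In Lemmas 2 and 3 they depend only on $f_0,f_1$.

### 4.1 Sets on which the signal can be erased

**Lemma 2.** *The function $\Gamma$ is monotone and subadditive, and $c\,\pi(S)\le\Gamma(S)\le C\pi(S)$. There is $\gamma>0$ such that $\Gamma(S)=(\gamma+o(1))\pi(S)$ uniformly as $\sup_S|v|\to0$.*

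*Proof.* Monotonicity and subadditivity follow by restricting and by patching together functions $g$. By (4), the choice $g=\min(p_0,p_1)$ gives the upper bound. For any $g$, the two integrands sum to at least $c(\sqrt{p_1}-\sqrt{p_0})^2\ge c\,v^2\bar p$, which gives the lower bound.

Clipping $g$ to the interval between $p_0$ and $p_1$ increases neither cost. Write $\|a\|_S^2=\int_Sa^2/\bar p$ and $\kappa_i=f_i''(1)/2$. If $g/\bar p$ and $p_i/\bar p$ tend to one uniformly on $S$, then
$$J_i(g,S)=(\kappa_i+o(1))\,\|g-p_i\|_S^2.\tag{5}$$
By the triangle inequality, some mixture $(1-\lambda)p_0+\lambda p_1$ with constant $\lambda\in[0,1]$ is at least as close as $g$ to both nominals in this norm. Since $\|p_1-p_0\|_S^2=4\pi(S)$, optimizing $\lambda$ gives $\gamma=4(\kappa_0^{-1/2}+\kappa_1^{-1/2})^{-2}$. ∎

**Lemma 3.** *Let $L\ge4$, $B=\{|v|\le L\sqrt\eta\}$ and $r=\bar p\,1_B/\int_B\bar p$. Suppose that $S$ either contains $B$ or is disjoint from it. If $\eta$ is small enough in terms of $L$, there are probability densities*
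$$h_i=g\,1_S+p_i1_{S^c}+\tau_ir,\qquad i=0,1,\tag{6}$$
*with $|\tau_i|\le4\sqrt\eta/L$, with $h_i\ge\bar p/2$ on $B$, and with $D_{f_i}(H_i\Vert P_i)\le\Gamma(S)+C_0\eta/L$.*

*Proof.* Markov's inequality gives $\int_{B^c}\bar p\le L^{-2}$ and $\int_{B^c}|v|\bar p\le\sqrt\eta/L$. In particular, $r\le\frac43\bar p$. Since $\int v\bar p=0$, also $|\int_Bv\bar p|\le\sqrt\eta/L$.

Choose $g$ between $p_0$ and $p_1$ with both costs at most $\Gamma(S)+\eta/L$. If $B\subset S$, replace $g$ on $B$ by a mixture of the nominals without increasing either $\|g-p_i\|_B$.

Put $\tilde h_i=g1_S+p_i1_{S^c}$. On $B$, the difference $\tilde h_i-p_i$ is $v\bar p$ times a constant of modulus at most two. Off $B$, its modulus is at most $2|v|\bar p$. Hence $\tau_i=1-\int\tilde h_i$ obeys the stated bound, and $h_i/\bar p\to1$ uniformly on $B$ as $\eta\to0$.

Finally, $\|\tilde h_i-p_i\|_B\le2\sqrt\eta$ and $\|\tau_ir\|_B\le5\sqrt\eta/L$. By (5), the changes on $B$ raise each cost by at most $C\eta/L+o(\eta)$. ∎

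For $S=\mathcal X$, the two densities in (6) coincide. Since $L$ is arbitrary,
$$\Gamma(\mathcal X)\le\varepsilon^*\le\Gamma(\mathcal X)+o(\eta).$$
By Lemma 2, there is therefore a constant $\zeta>0$ with
$$\theta_-\Gamma(\mathcal X)+\zeta\eta\le\varepsilon\le\theta_+\Gamma(\mathcal X)-\zeta\eta.\tag{7}$$
From now on, $L\ge4$ is fixed with $C_0/L\le\zeta$. **The pair (6) then belongs to the balls whenever $\Gamma(S)\le\theta_-\Gamma(\mathcal X)$.**

By (4), every $H\in\mathcal P_i$ has $\mathrm{Hel}(H,P_i)\le C\eta$. Also $h\le2p_i+2(\sqrt h-\sqrt{p_i})^2$. Consequently,
$$E_Hv^2\le C\eta,\qquad\Delta(H,H')\le C\eta,\qquad\Delta(G,G')\le C\sigma^2\tag{8}$$
for all $H,H'\in\mathcal P_0\cup\mathcal P_1$ and $G,G'\in\mathcal G_0\cup\mathcal G_1$.

### 4.2 Sets on which the signal survives

**Lemma 4.** *If $\Gamma(S)\ge\theta_+\Gamma(\mathcal X)$, there is $\varphi\colon\mathcal X\to[0,1]$, vanishing off $S$, such that $\psi=\varphi v$ satisfies*
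$$E_{H_1}\psi-E_{H_0}\psi\ge c\eta\qquad\text{for all }H_0\in\mathcal P_0,\ H_1\in\mathcal P_1.$$

*Proof.* There is a constant $A$ such that, for $0<v\le1$ and $\frac{1-v}{1+v}\le y\le y'\le1$,
$$f_i(y)-f_i(y')\le\zeta v^2/4+Av(y'-y).\tag{9}$$
For $v>1/3$, this follows from uniform continuity on $[0,1]$. For $v\le1/3$ and $y<y'$, convexity and (4) bound the absolute slope between $y$ and $y'$ by $f_i(2y-1)/(1-y)\le Cv$.

Fix $H_0,H_1$ in the balls. At a point with $v>0$, let $g$ and $g'$ be $h_0$ and $h_1$ clipped to $[p_0,p_1]$. Clipping moves each density towards its nominal, and $(g'-g)_+\le(h_1-h_0)_+$. Since $f_1$ decreases on $[0,1]$, (9) gives
$$p_0f_0(g/p_0)\le p_0f_0(h_0/p_0),$$
$$p_1f_1(g/p_1)\le p_1f_1(h_1/p_1)+\zeta v^2\bar p/2+A\,\big(v(h_1-h_0)\big)_+.$$
Where $v<0$, exchange the hypotheses. Where $v=0$, take $g=p_0$. Integrating over $S$ and using (7) yields
$$\varepsilon+\zeta\eta\le\Gamma(S)\le\varepsilon+\zeta\eta/2+A\int_S\big(v(h_1-h_0)\big)_+.$$
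The last integral is the maximum of $\int\varphi v(h_1-h_0)$ over the admissible $\varphi$. These form a weak* compact convex subset of $L^\infty(\mu)$. By the minimax theorem, one $\varphi$ works for all pairs. ∎

Take $S=\mathcal X$ and apply Chebyshev's inequality to the sum of the values of $\psi$. With (8), this gives $n\le C/\eta$. The bound $n\ge1/(4\eta)$ follows from (3).

The next lemma carries the statistic over to a block while essentially keeping its values in the same windows.

**Lemma 5.** *Let $\Gamma(S)\ge\theta_+\Gamma(\mathcal X)$. There are a constant $T\ge1$ and statistics $Y,V$ on $\mathcal X^m$, with $Y$ between $0$ and $V$, such that*
$$E_{G_1}Y-E_{G_0}Y\ge c\sigma^2,\qquad E_{G_i}V^2\le C\sigma^2\qquad(G_i\in\mathcal G_i).$$
*Wherever $Y\ne0$, either $V\in v(S)$, or else $|V|\le T^2\sigma$ and $S$ meets $\{|v|\le T\sigma\}$.*

*Proof.* Call $x$ *large* if $|v(x)|>T\sigma$. Let $\psi'$ be $\psi$ set to zero at large points, and let $a=E_{P_0}\psi'$. Define
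$$Z=\sum_{t=1}^m(\psi(X_t)-a),\qquad Z'=\sum_{t=1}^m(\psi'(X_t)-a).$$
If the block contains a large observation, put $V=v(X_t)$ and $Y=\psi(X_t)$ for the first one. Otherwise, let $Y=V$ be $Z'$ clipped to $[-T^2\sigma,T^2\sigma]$.

If all points of $S$ are large, then $Z'=0$. This proves the last assertion. The bound on $EV^2$ follows from (8).

It remains to compare $Y$ with $Z$. In this comparison, constants do not depend on $T$. By (2) and (8), every $H$ in either ball satisfies
$$|E_H\psi'-a|\le C\eta,\qquad E_H|\psi-\psi'|\le C\eta/\sigma.$$
Thus, under any feasible product distribution, every subsum of $Z$ has second moment at most $C\sigma^2$. Also $|a|\le2\sigma$.

If $X_t$ is the first large observation, then $Z-Y$ equals $\sum_{t'\ne t}(\psi(X_{t'})-a)-a$. This expression is independent of $X_t$. Hence
$$E\big[(Z-Y)^2;\text{ some observation is large}\big]\le C\sigma^2\sum_t\Pr(X_t\text{ is large})\le C\sigma^2/T^2.$$
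If no observation is large, then $(Z-Y)^2\le(Z')^4/(T^4\sigma^2)$. The summands of $Z'$ are independent and bounded by $CT\sigma$, and $E(Z')^2\le C\sigma^2$. Therefore $E(Z')^4\le CT^2\sigma^4$.

It follows that $E(Z-Y)^2\le C\sigma^2/T^2$ throughout $\mathcal G_0\cup\mathcal G_1$. By (2) and (8),
$$|(E_{G_1}-E_{G_0})(Z-Y)|\le C\sigma^2/T.$$
Lemma 4 gives $(E_{G_1}-E_{G_0})Z\ge c\sigma^2$, so a sufficiently large $T$ completes the proof. ∎

### 4.3 Proof of the upper bound in Theorem 1

Choose a union $S$ of at most $D-1$ windows of width at most $w(\theta_+)+1$ with $\Gamma(S)\ge\theta_+\Gamma(\mathcal X)$. Take $Y,V$ from Lemma 5. If a window meets $\{|v|\le T\sigma\}$, lengthen its interval to include $[-\operatorname{arsinh}T^2,\operatorname{arsinh}T^2]$. The intervals now have length at most $w=w(\theta_+)+C$, and they cover $\operatorname{arsinh}(V/\sigma)$ wherever $Y\ne0$.

If two or more intervals contain zero, replace those by $[-w,0]$ and $[0,w]$. At most one interval, say $[-\alpha,\beta]$, then has zero in its interior. Split it at zero. To each of the resulting one-sided intervals assign the level $b=\sigma\sinh y$, where $y$ is its endpoint farther from zero.

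The kernel is an unbiased stochastic rounding of $Y$. If $Y\ne0$, take the level $b$ of the first interval containing $\operatorname{arsinh}(V/\sigma)$, and output $b$ with probability $Y/b\in[0,1]$. In all other cases output zero. Since $\cosh(y+y')\le e^{|y'|}\cosh y$, the level satisfies $|b|\le e^w\sqrt{V^2+\sigma^2}$. The output therefore has conditional mean $Y$ and conditional second moment at most $e^w(V^2+\sigma^2)$.

If no interval was split, there are at most $D$ output values. Otherwise, replace the output zero by a zero-mean random choice between the existing levels $-\sigma\sinh\alpha$ and $\sigma\sinh\beta$. This leaves at most $D$ values and adds at most $\sigma^2\sinh\alpha\sinh\beta\le e^w\sigma^2$ to the second moment.

The output means thus differ by at least $c\sigma^2$, and the second moments are at most $Ce^w\sigma^2$. By (2), $\Delta_{m,D}\ge c\sigma^2e^{-w}$. Lemma 1 gives $n_{m,D}\le Ce^w/\eta\le Cne^{w(\theta_+)}$. ∎

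### 4.4 Proof of the lower bound in Theorem 1

Put $w=w(\theta_-)-1$. Since $n_{m,D}\ge n$, it may be assumed that $w$ exceeds any fixed constant. Then $\sigma^2\le6e^{-w}$ is as small as needed. Define
$$\Lambda=\frac{e^w}{9L^2}>1,\qquad K=\min\{m,2w\},\qquad\rho=\frac\Lambda{50DK}.$$

Fix a kernel $W$. By (1) and the minimax theorem,
$$\rho\inf_{G_0,G_1}\Delta(WG_0,WG_1)=\max_{z\in[-\rho,\rho]^D}\ \inf_{G_0,G_1}\Big\{E_{WG_1}z-E_{WG_0}z-\frac{E_{W\bar G}z^2}\rho\Big\},\tag{10}$$
where $\bar G=(G_0+G_1)/2$. For each $z$, a feasible pair will be constructed for which the expression in braces is at most $C\sigma^2$.

*Step 1: removing one level.* Some symbol $j_0$ has probability at least $1/D$ under $WP_0^m$. By (8) and the smallness of $\sigma$, its probability is at least $1/(2D)$ under every feasible block distribution. Put $b_j=z_j-z_{j_0}$. Then
$$E_{W\bar G}\,b^2\le2E_{W\bar G}z^2+2z_{j_0}^2\le5D\,E_{W\bar G}z^2.$$
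With $U=\mathrm d(G_1-G_0)/\mathrm d(G_1+G_0)$, the expression in braces is at most
$$E_{\bar G}\sum_jW(j\mid X_1,\dots,X_m)\Big[2Ub_j-\frac{10K}\Lambda b_j^2\Big].\tag{11}$$
At most $D-1$ of the $b_j$ are nonzero.

*Step 2: one window for each level.* Call $j$ *active* if $|b_j|>L\sigma$, and put $s_j=|b_j|/\Lambda$. For an active $j$ with $b_j>0$, let
$$I_j=\begin{cases}[s_j,\,b_j],&s_j>L\sigma,\\[2pt] [-L^2\sigma^2/s_j,\ b_j],&s_j\le L\sigma.\end{cases}$$
For $b_j<0$, take the mirror image of the interval for $|b_j|$.

Each set $\{v\in I_j\}$ is a window of width at most $w$. In the first case, its width is at most $\log\Lambda$. In the second, $\operatorname{arsinh}y\le\log(3y)$ for $y\ge1$ bounds the width by $\log(9L^2\Lambda)=w$.

The union $S$ of these windows therefore has $\Gamma(S)<\theta_-\Gamma(\mathcal X)$. Windows of the first kind avoid $B$, and those of the second kind contain it. Lemma 3 supplies a feasible pair $(H_0,H_1)$ of the form (6). Take $G_i=H_i^m$.

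*Step 3: a tail bound.* The claim is that, for every active $j$ and both $i$,
$$G_i\big(\operatorname{sgn}(b_j)\,U>5Ks_j\big)\le C\sigma^2/b_j^2.\tag{12}$$
By symmetry, let $b=b_j>0$ and $s=s_j$. Since $U\le1$, assume $s<1/5$.

Put $u=(h_1-h_0)/(h_1+h_0)$. Off $B$, one has $u=0$ on $S$ and $u=v$ on $S^c$. On $B$, Lemma 3 gives $|u|\le3L\sqrt\eta$. Furthermore, $|E_{H_i}u|$ and $E_{H_i}u^2$ are at most $2\Delta(H_0,H_1)\le C\eta$.

Write $u_t=u(X_t)$. Almost surely, $U=\tanh\sum_t\operatorname{artanh}u_t$. Consequently,
$$U\le\Big(\sum_t(u_t+u_t^2)\Big)_+\qquad\text{if all }u_t\le3/5.\tag{13}$$
The probability that some $u_t$ exceeds $b$ is at most $C\sigma^2/b^2$. It remains to consider the event that all $u_t\le b$.

Suppose first that $s\le L\sigma$. Normalization in (6) gives
$$\tau_1-\tau_0=\int_{S^c}(p_0-p_1)\le2\int_{\{v<-L^2\sigma^2/s\}}|v|\bar p\le\frac{2s}{L^2m}.$$
Hence $u\le s/m$ on $B$. Off $B$, the inequality $u\le b$ implies $u\le0$. By (13), $U\le2s<5Ks$ on the event under consideration.

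Suppose next that $s>L\sigma$. Then $u\le b$ implies $u\le3s$. Let $\xi=(u+u^2)1_{\{u\le3s\}}$, so that
$$\xi\le5s,\qquad E_{H_i}\xi\le C\eta,\qquad E_{H_i}\xi^2\le C\eta.$$
By (13), it suffices to bound the probability that $\sum_t\xi(X_t)>5Ks$. For $K=m$, this probability is zero.

For $K=2w$, put $a=1+2\log(s/\sigma)$ and $\lambda=a/(5s)$. The inequality $e^y\le1+y+y^2e^a/a^2$, valid for $y\le a$, gives
$$E_{G_i}\exp\Big(\lambda\sum_t\xi(X_t)\Big)\le\exp\big(C\lambda\sigma^2+Ce^a\sigma^2/s^2\big)\le C.$$
The probability is therefore at most
$$Ce^{-aK}\le Ce^{-K}\sigma^2/s^2=Ce^{-2w}\Lambda^2\sigma^2/b^2\le C\sigma^2/b^2.$$
This proves (12).

*Step 4: conclusion.* For inactive $j$, the bracket in (11) is at most $2L\sigma|U|$. For active $j$, it is nonpositive outside the event in (12). On that event, it is at most $2U^2+2b_j^2$. Since $E_{\bar G}U^2=\Delta(G_0,G_1)\le C\sigma^2$, the quantity (11) is at most $C\sigma^2$.

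As $W$ and $z$ were arbitrary, (10) gives $\Delta_{m,D}\le CK\sigma^2e^{-w}$. Lemma 1 and $n\le C/\eta$ finish the proof. ∎

### 4.5 Proof of the Corollary

Note that $1/\sigma^2$ and $n/m$ agree up to constant factors, and that $k\ge D-1$.

For the upper bound, partition $\mathcal X$ into $k$ cells, each contained in a window of width $k^{-1}\log(6/\sigma^2)$. Suppose that every union $S$ of $D-1$ cells admits a function $g_S$ with both costs at most $y$. On each cell, let $g$ be the average of the $g_S$ over all choices of $D-1$ cells that include it. By convexity, $J_i(g,\mathcal X)\le ky/(D-1)$. Hence some such union has
$$\Gamma(S)\ge\frac{D-1}k\,\Gamma(\mathcal X).$$
Apply Theorem 1 with $\theta<\theta_+<(D-1)/k$.

For the lower bound, $\sigma$ may be assumed small, because $n_{m,D}\ge n$. Fix $\theta_-$ with $(D-1)/(k+1)<\theta_-<\theta$ and a small constant $v_0>0$. For $j\in\{0,\dots,k\}$ with $j\ne k/2$, introduce a point with
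$$v_j=\operatorname{sgn}(2j-k)\,v_0\,\sigma^{1-|2j/k-1|},\qquad\bar p_j=\frac\eta{(k+1)v_j^2}.$$
These points have total mass $o(1)$ as $\sigma\to0$. If $k$ is odd, put the remaining mass at a point with $v=0$. If $k$ is even, divide it equally between two points with opposite values of $v$ and total $\pi$-mass $\eta/(k+1)$. These two points count as the group $j=k/2$.

By symmetry, $p_0=\bar p(1-v)$ and $p_1=\bar p(1+v)$ are probability vectors. Each of the $k+1$ groups has $\pi$-mass $\eta/(k+1)$, and group $j$ lies at
$$\operatorname{arsinh}(v/\sigma)=(2j/k-1)\log(1/\sigma)+O(1).$$
A window of width $k^{-1}\log(1/\sigma^2)-C$ thus meets at most one group. If $v_0$ is small enough, Lemma 2 shows that any $D-1$ such windows have agreement cost below $\theta_-\Gamma(\mathcal X)$. Hence $e^{w(\theta_-)}\ge c\,\sigma^{-2/k}$, and Theorem 1 applies. ∎

### 4.6 Proof of Theorem 2

Apply Lemma 5 to $S=\{|v|\le2s(\theta_+)\}$. Then $|Y|\le y$, where $y=\max\{2s(\theta_+),T^2\sigma\}$. Deciding for $\mathcal H_1$ with probability $\frac12+Y/(2y)$ has risk at most $1-c\sigma^2/y$. This is the lower bound.

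For the upper bound, $1-R_m$ is at most the total variation distance between any two feasible block distributions under the two hypotheses. By (8), $1-R_m\le C\sigma$. This suffices unless $s=s(\theta_-)/2\ge L\sigma$. In that case, Lemma 3 with $S=\{|v|\le s\}$ gives a feasible pair with
$$\int|h_1-h_0|\le4\int_{S^c}|v|\bar p\le4\eta/s.$$
Its $m$-fold products have total variation distance at most $2m\eta/s$. ∎

## 5. Discussion

The equivalence in [7] does not extend to the cost of repeated tests. Let $(Q_0,Q_1)\in\mathcal P_0\times\mathcal P_1$ be a single sample least favorable pair that is also least favorable for two bands $\{a_ip_i\le h\le b_ip_i\}$. Over the bands, this pair maximizes both error probabilities of each of its likelihood ratio threshold tests, at every sample size [2, 3]. The following bound is obtained by the argument of [10].

**Proposition.** *Let $n$ be the optimal sample size for the balls, and let $m\le n$. On the equivalent bands, a repeated test with $D=2$ attains risk at most $1/4$ with at most $640\,n\log(32n/m)$ observations.*

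*Proof.* Take $G_i=Q_i^m$, with $U$ and $\bar G$ as before. By (3),
$$d=\Delta(G_0,G_1)\ge1-\big(1-\tfrac1{8n}\big)^m\ge\frac m{16n}.$$
In $d=\int_0^12s\,\bar G(|U|>s)\,\mathrm ds$, the range $s^2<d/2$ contributes at most $d/2$. Hence, for some $s$, one of the events $A=\{U>s\}$ and $A=\{U<-s\}$ has $s^2\bar G(A)\ge d/(4\log(2/d))$. By (2), the bit $1_A$ has divergence at least $s^2\bar G(A)$. Other members of the bands only move its two biases apart. Lemma 1 gives the claim. ∎

For the balls, single sample decisions need order $n^2$ observations in the worst case if $1/2<\theta<1$. The order is $n^{3/2}$ if $1/3<\theta<1/2$, it is $n^{4/3}$ if $1/4<\theta<1/3$, and so on. These exponents do not depend on $f_0$ or $f_1$. The reason for the gap is that a ball can concentrate its whole budget on whichever likelihood ratio scales the test monitors. A band limits the perturbation at each point separately.

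Single sample solutions nevertheless say much about the unrestricted problem. Lemma 2 gives $s(\theta)\ge c\sqrt\eta$. Theorem 2 therefore states that $1-R_m$ has the order
$$\min\big\{m(1-R_1),\ \sqrt{m/n}\big\},$$
up to an arbitrarily small change of $\theta$. In this sense, the single sample minimax risk and $n$ determine the minimax advantage on the original balls for all $m\le1/\eta$.

The lower bounds on $n_{m,D}$ concern finite messages and independent randomization. They do not apply to sums of unquantized log-likelihood ratios. They use distributions that are constant within a block but may vary between blocks. Three questions are not settled here: the exponent when $(D-1)/\theta$ is an integer, the exact logarithmic factor for growing $m$, and the regime in which $\theta\to1$ as $\eta\to0$.

## 6. Examples

Both examples hold for all generators satisfying the Assumption and every fixed $\theta\in(0,1)$.

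First let $P_0=\mathcal N(-d,1)$ and $P_1=\mathcal N(d,1)$, with $d\to0$. Then $v=\tanh(dx)$, $\eta\sim d^2$ and $\int v^4\bar p\le C\eta^2$. By Lemma 2,
$$\Gamma(\{|v|\le y\sqrt\eta\})\ge\Gamma(\mathcal X)-C\eta/y^2.$$
Thus $w(\theta_+)$ is bounded, and $n_{1,2}\le Cn$. Single sample decisions lose only a constant factor.

Now let the noise be triangular:
$$p_0(x)=(1-|x+d|)_+,\qquad p_1(x)=(1-|x-d|)_+.$$
For $d\le|x|\le1-d$, one has $\bar p=1-|x|$ and $v=\operatorname{sgn}(x)\,d/(1-|x|)$. The rest of the line has $\pi$-mass $O(d^2)$. Hence $\eta\sim2d^2\log(1/d)$. Under $\pi/\eta$, both signs of $v$ are equally likely, and $\log|v|$ is asymptotically uniform on $[\log d,0]$. For fixed $s>0$, the set $\{|v|>s\}$ has $\pi$-mass $o(\eta)$. Lemma 2 therefore gives
$$\Gamma(S)/\Gamma(\mathcal X)=\pi(S)/\eta+o(1)$$
uniformly in $S$.

Let $m=n^{\beta+o(1)}$ with $0\le\beta<1$. A fraction $\beta+o(1)$ of $\pi$ lies in $\{|v|\le\sigma\}$, which is a window of bounded width. The remainder is spread evenly along an axis of length $(1-\beta+o(1))\log n$. The best $D-1$ windows of width $y\log n$ thus capture a fraction $\min\{1,\beta+(D-1)y\}+o(1)$. Letting $\theta_\pm\to\theta$ in Theorem 1 yields
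$$n_{m,D}=n^{\,1+(\theta-\beta)_+/(D-1)+o(1)}.$$

For Kullback–Leibler balls at half the critical radius, single sample decisions need $n^{3/2+o(1)}$ observations. The polynomial loss disappears exactly when $\beta\ge1/2$. On any equivalent pair of density bands, $O(n\log n)$ single sample decisions suffice.
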